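# A SHORT PROOF OF A GENERALIZATION BOUND FOR REGULARIZATION ALGORITHMS THROUGH CLIPPED APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Chang, Xu, Zou and Zhang bounded the excess risk of kernel regularization algorithms in terms of covering numbers, the variance of the loss and uniform stability. We give a short proof of their main theorem, with its stated numerical constants. Clipping splits the loss into a few pieces whose ranges add up to the range of the loss, and Hoeffding's lemma controls the pieces. The proof shows that the stability assumption, the variance assumption and the restriction on the sample size can all be removed. We also make explicit a condition on the target function that the original proof uses without stating, and show that it cannot simply be omitted.

*Keywords*: Regularization algorithm; covering number; clipping; sample error; regularization error.

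AMS Subject Classification: 62G05, 68Q32

## 1. Introduction

A generalization bound compares the risk of a function learned from finitely many samples with the smallest possible risk. For regularization algorithms with a bounded Lipschitz loss, three approaches to such bounds are relevant here.

The first approach replaces the hypothesis space by one finite net. Cucker and Smale$^{5}$ combined a net with Bernstein's inequality. The simplest version we know uses Hoeffding's inequality instead, and is given by Steinwart and Christmann (Proposition 6.22 of Ref. 12).

The second approach is chaining, which uses nets at several scales. It was developed by Dudley,$^{7}$ and for approximation by brackets by Ossiander.$^{10}$ Its usual forms lose numerical factors. Alon, Hanneke, Moran and Waknine$^{2}$ recently avoided such a loss in the residual term by aligning successive covers.

The third approach, that of Bousquet and Elisseeff,$^{3}$ uses the uniform stability constant $\beta_m$ of the algorithm. At confidence $1-\delta$, Nguyen-Cung and Nguyen$^{9}$ obtained a stability term of order $\beta_m\ln(1/\delta)$, and Dewasurendra$^{6}$ showed that this order is optimal for general stable algorithms.

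Chang, Xu, Zou and Zhang$^{4}$ combined the first and third approaches. Their main result is Theorem 4 of Ref. 4, recalled as (5.1) below. Its proof uses change-one samples, Bernstein's inequality, an estimate for the root of an auxiliary equation and an interpolation theorem. A factor 2 is dropped along the way, so that proof does not reach the stated constants. Neither does the textbook one-net argument, whatever radius is chosen (Remark 2).

We prove the theorem with those constants from two lemmas of a few lines each. The point is that the successive approximations in a chain can be clipped so that their ranges add up to exactly the range of the loss. The sample error is then bounded by a weighted average of Hoeffding bounds, and three nets suffice. No result of Ref. 4 is used, and we need no stability, variance estimate, symmetrization or entropy integral.

Section 2 fixes the setting and proves the two lemmas. Sections 3 and 4 treat the sample error and the regularization error. Section 5 deduces the main theorem, and Sec. 6 concludes.

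## 2. Preliminaries

### 2.1. *Notions and notation*

Let $\mathcal X\subset\mathbb R^d$ be compact, let $\mathcal Y\subset\mathbb R$, and let $\mathbf z=(z_1,\dots,z_m)$ be drawn independently from a distribution $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$. For a measurable loss $\ell$, write $\ell_f=\ell(f,\cdot)$ and
$$\mathcal E(f)=\int\ell_f\,d\rho,\qquad \mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell_f(z_i).$$
Let $f_\rho$ minimize $\mathcal E$ over all measurable functions.

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$. The hypothesis space is the ball $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$, which is compact in the uniform norm. For $\lambda\ge0$, the regularization algorithm returns
$$f_{\mathbf z}\in\arg\min_{f\in B_R}\{\mathcal E_m(f)+\lambda\|f\|_K^2\}.\tag{2.1}$$

An *$\eta$-net* is a subset of $B_R$ that has a point within uniform distance $\eta$ of every $f\in B_R$. Its least possible size is $\mathcal N(B_R,\eta)$. We work under the two standing assumptions of Ref. 4.

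(i) For some $h>d$ and $C_h>0$, with $p=2d/h<2$,
$$\ln\mathcal N(B_R,\eta)\le(RC_h/\eta)^p\quad\text{for all }\eta>0.\tag{2.2}$$
In Ref. 4 this is obtained for smooth kernels from the work of Zhou.$^{13}$ We allow any $h$ and $C_h$ for which it holds.

(ii) There are $B,L>0$ such that, for all $f,g\in B_R\cup\{f_\rho\}$ and $z=(x,y)\in\mathcal Z$,
$$0\le\ell_f(z)\le B,\qquad|\ell_f(z)-\ell_g(z)|\le L|f(x)-g(x)|.$$

For a bounded measurable function $\varphi$ on $\mathcal Z$, put
$$\Delta(\varphi)=\int\varphi\,d\rho-\frac1m\sum_{i=1}^m\varphi(z_i).$$
Then $\Delta$ is linear, $\Delta(\ell_f)=\mathcal E(f)-\mathcal E_m(f)$, and $\Delta(\varphi)\le w$ whenever $0\le\varphi\le w$.

### 2.2. *Main tools*

The only concentration result we quote is Hoeffding's lemma:$^{8}$ a centered random variable $X$ with values in an interval of length $a$ satisfies $\mathrm Ee^{tX}\le e^{t^2a^2/8}$ for all real $t$. By independence, if $\varphi$ takes values in an interval of length $a$, then
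$$\mathrm Ee^{t\Delta(\varphi)}\le e^{t^2a^2/(8m)}.\tag{2.3}$$

**Lemma 1.** *Let $0<w'<w$, and let $\psi,\xi$ be functions with $0\le\psi\le w$ and $0\le\psi-\xi\le w'$. Then the clipped function $\varphi=\min\{\max\{\xi,0\},\,w-w'\}$ also satisfies $0\le\psi-\varphi\le w'$.*

**Proof.** Where $\xi<0$, we have $\psi-\varphi=\psi\in[0,\psi-\xi]$. Where $\xi>w-w'$, we have $\psi-\varphi\in[\psi-\xi,w']$. Elsewhere $\varphi=\xi$. □

The next lemma says that Chernoff bounds can be added without loss of confidence. This principle is known as the subadditivity of entropic value-at-risk.$^{1}$ We prove the case we need.

**Lemma 2.** *Let $\delta\in(0,1)$. For $j=0,\dots,J$, let $\Phi_j$ be a nonempty finite set of measurable functions, each with values in an interval of length $a_j>0$. Let $\theta_j>0$ satisfy $2m\theta_j^2\ge\ln(|\Phi_j|/\delta)$. Then, with confidence at least $1-\delta$,*
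$$\sum_j\max_{\varphi\in\Phi_j}\Delta(\varphi)\le\sum_ja_j\theta_j.$$

**Proof.** Put $Y_j=(4m\theta_j/a_j)\big(\max_{\varphi\in\Phi_j}\Delta(\varphi)-a_j\theta_j\big)$. Bounding the maximum of the exponentials by their sum and using (2.3) gives $\mathrm Ee^{Y_j}\le|\Phi_j|e^{-2m\theta_j^2}\le\delta$.

Let $Y$ be the average of the $Y_j$ with weights proportional to $a_j/\theta_j$. The asserted inequality is equivalent to $Y\le0$. By Markov's inequality and convexity, $\mathrm{Prob}\{Y>0\}\le\mathrm Ee^Y\le\delta$. □

## 3. Bounds of Sample Error

Define
$$\varepsilon_0(m,\delta)=\max\left\{\left[\frac{8B^2\ln(1/\delta)}{3m}\right]^{\frac12},\ \left[\frac{8B^2(2LRC_h)^p}{3m}\right]^{\frac1{2+p}}\right\}.\tag{3.1}$$

**Theorem 1.** *Let $m\ge1$, $\delta\in(0,1)$ and $f\in B_R$. With confidence at least $1-\delta$, every $g\in B_R$ satisfies*
$$\Delta(\ell_g)-\Delta(\ell_f)\le\varepsilon_0(m,\delta)+\left[\frac{2B^2\ln(1/\delta)}{3m}\right]^{\frac12}.$$

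**Proof.** Dividing $\ell$ and $L$ by $B$, we may assume $B=1$. Write $\varepsilon=\varepsilon_0(m,\delta)$ and $s=\sqrt{\ln(1/\delta)/(2m)}$. The required bound is $\varepsilon+2s/\sqrt3$, and (3.1) gives
$$s\le\frac{\sqrt3}4\varepsilon,\qquad\left(\frac{2LRC_h}{\varepsilon}\right)^p\le\frac{3m\varepsilon^2}8.\tag{3.2}$$
Let $\Phi_0=\{-\ell_f\}$, $a_0=1$ and $\theta_0=s$. If $\varepsilon\ge1$, then $\Delta(\ell_g)\le\varepsilon$ always, and Lemma 2 applied to $\Phi_0$ alone finishes the proof. So assume $\varepsilon<1$.

**Step 1.** We decompose the loss. Put $(w_0,w_1,w_2,w_3)=(1,\varepsilon,\frac23\varepsilon,\frac49\varepsilon)$. For $j=1,2,3$, let $a_j=w_{j-1}-w_j$ and fix a smallest $w_j/(2L)$-net $G_j$. Given $g\in B_R$, choose $g_j\in G_j$ with $|\ell_g-\ell_{g_j}|\le w_j/2$. Define $\varphi_1,\varphi_2,\varphi_3$ in turn by Lemma 1, with $w=w_{j-1}$, $w'=w_j$ and
$$\psi=\ell_g-\sum_{i<j}\varphi_i,\qquad\xi=\ell_{g_j}-\frac{w_j}2-\sum_{i<j}\varphi_i.$$
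Then
$$0\le\varphi_j\le a_j,\qquad0\le\ell_g-\varphi_1-\varphi_2-\varphi_3\le\tfrac49\varepsilon.\tag{3.3}$$

**Step 2.** We count the pieces. Let $\Phi_j$ be the set of all $\varphi_j$ obtained as $g$ ranges over $B_R$. Since $\varphi_j$ is determined by $g_1,\dots,g_j$, we have $|\Phi_j|\le|G_1|\cdots|G_j|$. By (2.2), (3.2) and $p<2$,
$$\ln|\Phi_j|\le\frac{3m\varepsilon^2}8S_j,\qquad S_j=\sum_{i=1}^j\Big(\frac\varepsilon{w_i}\Big)^2,\qquad(S_1,S_2,S_3)=\Big(1,\frac{13}4,\frac{133}{16}\Big).$$
Hence Lemma 2 applies to $\Phi_0,\dots,\Phi_3$ with $\theta_j=(\frac3{16}S_j\varepsilon^2+s^2)^{1/2}$ for $j\ge1$. By (3.3), with confidence at least $1-\delta$, every $g\in B_R$ satisfies
$$\Delta(\ell_g)-\Delta(\ell_f)\le s+\tfrac49\varepsilon+(1-\varepsilon)\,\theta_1+\varepsilon\left(\tfrac13\theta_2+\tfrac29\theta_3\right).\tag{3.4}$$

**Step 3.** We show that $\theta_1$ and $\frac13\theta_2+\frac29\theta_3$ are both at most $\frac59\varepsilon+\frac17s$. Both are convex in $s$, so it suffices to check the two endpoints allowed by (3.2). In units of $\varepsilon$, the values are:

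| $s$ | $\theta_1$ | $\frac13\theta_2+\frac29\theta_3$ | $\frac59\varepsilon+\frac17s$ |
|---|---|---|---|
| $0$ | $\frac{\sqrt3}4<0.434$ | $\frac{\sqrt{39}}{24}+\frac{\sqrt{399}}{72}<0.538$ | $>0.555$ |
| $\frac{\sqrt3}4$ | $\frac{\sqrt6}4<0.613$ | $\frac{\sqrt{51}}{24}+\frac{\sqrt{447}}{72}<0.592$ | $>0.617$ |

The right-hand side of (3.4) is therefore at most $\varepsilon+\frac87s\le\varepsilon+2s/\sqrt3$. □

**Remark 1.** Omitting $\Phi_0$ gives $\sup_{g\in B_R}\{\mathcal E(g)-\mathcal E_m(g)\}\le1.07\,\varepsilon_0(m,\delta)$ with confidence at least $1-\delta$. This also proves Theorem 2 of Ref. 4, whose bound is at least $\sqrt2\,\varepsilon_0(m,\delta)+2\beta_m$.

## 4. Bounds of Regularization Error

Put
$$\mathcal A(R)=\min_{f\in B_R}\mathcal E(f)-\mathcal E(f_\rho).$$
The regularization error $\mathcal E(f)-\mathcal E(f_\rho)+\lambda\|f\|_K^2$ of a minimizer $f$ is at most $\mathcal A(R)+\lambda R^2$.

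Let $\rho_x$ be the marginal of $\rho$ on $\mathcal X$, and let $\|\cdot\|$ be the norm of $\mathcal L^2_{\rho_x}$. The operator $L_Ku=\int K(\cdot,t)u(t)\,d\rho_x(t)$ is compact and positive on this space. Denote its positive eigenvalues by $\mu_k$, with orthonormal eigenfunctions $e_k$. For $r\in(0,1)$, the constant $C_r$ of Ref. 4 comes from the norm $M=\|L_K^{-r/2}f_\rho\|$, through Lemma 5 of that paper. This norm is finite precisely when
$$f_\rho=\sum_kc_k\mu_k^{r/2}e_k\quad\text{with}\quad M^2=\sum_kc_k^2<\infty.\tag{4.1}$$
The following estimate is a standard spectral truncation; see Smale and Zhou$^{11}$ for results of this type.

**Theorem 2.** *Under (4.1), $\mathcal A(R)\le C_rR^{\frac r{2(r-1)}}$, where $C_r=L\big(\|f_\rho\|M^{\frac1{1-r}}\big)^{1/2}$.*

**Proof.** If $M=0$, the function $0$ shows that $\mathcal A(R)=0$. Otherwise put $\tau=(M/R)^{2/(1-r)}$, and let $f$ be the sum of the finitely many terms of (4.1) with $\mu_k\ge\tau$.

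The reproducing property gives $\langle L_Ku,v\rangle_K=\int uv\,d\rho_x$ for $v\in\mathcal H_K$. So the functions $e_k=L_Ke_k/\mu_k$ are orthogonal in $\mathcal H_K$, with $\|e_k\|_K^2=1/\mu_k$. Consequently
$$\|f\|_K^2\le M^2\tau^{r-1}=R^2,\qquad\|f-f_\rho\|\le M\tau^{r/2}=M^{\frac1{1-r}}R^{\frac r{r-1}}.$$
Also $\|f-f_\rho\|\le\|f_\rho\|$. By (ii) and the Cauchy–Schwarz inequality, $\mathcal A(R)\le L\|f-f_\rho\|$. The geometric mean of the two bounds on $\|f-f_\rho\|$ gives the result. □

As in Theorem 3 of Ref. 4, the coefficient depends on $R$ only through the factor $L$.

## 5. Application to Regularization Algorithms

Theorem 4 of Ref. 4 assumes that (2.1) is $\beta_m$-uniformly stable, meaning that replacing one sample changes $\ell_{f_{\mathbf z}}$ by at most $\beta_m$ in the uniform norm. It also assumes that each $\ell_f$ has variance at most $\sigma^2$, and that $m$ exceeds a threshold. For $\delta\in(0,1/2)$, it asserts that
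$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\varepsilon(m,\delta)+\left[\frac{2\ln(1/\delta)(\sigma^2+B^2/3)}m\right]^{\frac12}+\lambda R^2+C_rR^{\frac r{2(r-1)}}+2\beta_m\tag{5.1}$$
with confidence at least $1-2\delta$. The theorem specifies the first term by an upper bound, which we take as its value:
$$\varepsilon(m,\delta)=\max\left\{\left[\frac{8\ln(1/\delta)(\sigma^2+B^2/3)}m\right]^{\frac12},\ \left[\frac{8(\sigma^2+B^2/3)(2LRC_h)^{\frac{2d}h}}m\right]^{\frac h{2d+2h}}\right\}.$$

**Theorem 3.** *Assume only (i) and (ii). For all $m\ge1$, $\lambda\ge0$ and $\delta\in(0,1)$, with confidence at least $1-\delta$,*
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\varepsilon_0(m,\delta)+\left[\frac{2B^2\ln(1/\delta)}{3m}\right]^{\frac12}+\lambda R^2+\mathcal A(R).\tag{5.2}$$
*In particular, (5.1) holds with this confidence for all $\sigma,\beta_m\ge0$ and every $C_r$ such that $\mathcal A(R)\le C_rR^{\frac r{2(r-1)}}$. Under (4.1), the constant of Theorem 2 has this property.*

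**Proof.** Let $f\in B_R$ attain $\mathcal A(R)$. By (2.1), $\mathcal E_m(f_{\mathbf z})\le\mathcal E_m(f)+\lambda R^2$. Hence
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\Delta(\ell_{f_{\mathbf z}})-\Delta(\ell_f)+\lambda R^2+\mathcal A(R),$$
and Theorem 1 gives (5.2). Since $1/(2+p)=h/(2d+2h)$, the first two terms of (5.2) are those of (5.1) at $\sigma=0$. The right-hand side of (5.1) increases with $\sigma$ and $\beta_m$. □

**Remark 2.** We compare with the earlier proofs. In Ref. 4, Theorem 2 bounds $\varepsilon(m,\delta)$ by twice a maximum containing the constant 4, and the factor 2 disappears in Proposition 1. With that factor restored, the resulting term is at least $\sqrt2$ times the one in (5.1).

The one-net argument, in its one-sided form, bounds the sample error by
$$\inf_{\eta>0}\left\{2L\eta+B\sqrt{\frac{(RC_h/\eta)^p+\ln(1/\delta)}{2m}}\right\}+B\sqrt{\frac{\ln(1/\delta)}{2m}}.$$
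Take $\sigma^2=B^2/4$, so that Bernstein's inequality offers no improvement. Substitute $2L\eta=c\,\varepsilon(m,\delta)$ and let $m\to\infty$. The ratio of this bound to the sum of the first two terms of (5.1) tends to $\min_{c>0}\{c+\sqrt{3/28}\,c^{-p/2}\}$. As $h\downarrow d$, this approaches $(12/7)^{1/4}>1$. So that argument does not give (5.1) for all admissible $h$ and $C_h$.

If one accepts $9C_h/4$ in place of $C_h$ in (3.1), the net $G_3$ alone gives the bound $\frac49\varepsilon+\theta_1+s$, and our proof reduces to the one-net argument. We claim no novelty or further simplification for that weaker statement. For the stated constants, we know of no earlier complete proof.

**Remark 3.** Condition (4.1) is not listed in Ref. 4, which assumes only $f_\rho\in\mathcal L^2_{\rho_x}$. If $C_r$ may depend freely on $R$, no condition is needed: take $C_r=\mathcal A(R)R^{\frac r{2(1-r)}}$ in Theorem 3. If $C_r$ is to be independent of $R$, then (5.1) is false without some further condition.

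To see this, let $K\equiv1$ on $[0,1]$, let $x$ be uniform, let $y=x$, and use the loss $|f(x)-y|$. Then $L=1$ and $f_\rho(x)=x$. The ball $B_R$ consists of constants, each with excess risk at least $1/4$.

The objective in (2.1) is $2\lambda$-strongly convex, and replacing one sample changes it by a $(2/m)$-Lipschitz function. The distance $t$ between the two minimizers thus satisfies $2\lambda t^2\le2t/m$, so we may take $\beta_m=1/(\lambda m)$. With $\lambda=m^{-1/2}$ and $m\to\infty$, (5.1) would give $1/4\le C_rR^{\frac r{2(r-1)}}$ for every $R$, which is impossible.

In the following examples, $\kappa=\sup_x\sqrt{K(x,x)}$, so that $\|f\|_\infty\le\kappa R$ on $B_R$.

**Example 1 (Regularization Networks).** For the square loss with $|y|\le b\le\kappa R$, Theorem 3 applies with $B=(\kappa R+b)^2$ and $L=2(\kappa R+b)$.

**Example 2 (Support Vector Machines).** For the hinge loss with $y=\pm1$ and $\kappa R\ge1$, take $f_\rho$ to be the Bayes classifier. Theorem 3 applies with $B=1+\kappa R$ and $L=1$.

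For both algorithms, the stability term of order $1/(\lambda m)$ used in Ref. 4 is absent from (5.2), so the bound stays finite as $\lambda\to0$.

## 6. Conclusion

The generalization bound of Chang, Xu, Zou and Zhang follows, with its stated numerical constants, from clipping, Hoeffding's lemma and a spectral truncation. The resulting inequality (5.2) holds for every sample size and with confidence $1-\delta$ rather than $1-2\delta$. It contains neither a variance term nor a stability term. A condition on $f_\rho$ is needed only to turn the approximation error $\mathcal A(R)$ into a power of $R$.
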